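# WAIT TIME REPORTING IN A SINGLE-SERVER QUEUE: NESTED SIGNALS AND WHEN TRUTH IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compton and Wang [8] ask how a restaurant should report a wait time drawn from a fixed prior. We study the problem when the wait is created by the customers whom the reports attract. The restaurant is an M/G/1 queue that knows its current wait, signals publicly, and maximizes throughput. Customers have linear waiting costs and private patience, and no scheme attracts everyone who would accept a zero wait.

We prove that optimal schemes exist and are *nested*: a more attractive signal may surround a less attractive one, but is never sent inside its range. With $N$ classes of customers, the optimum is essentially unique and has at most $2N$ intervals. It reduces idle time by a factor of at most $e^N$ relative to truthful reporting, and this factor is sharp. With smooth, strictly decreasing demand, every optimal signal pools at most two wait times. If such demand is also convex at long waits, truthful reporting is exactly optimal in every sufficiently large market.

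## 1. Introduction

Many restaurants now post their wait times online. Do they have any reason to post the true ones? Compton and Wang [8] treat this as a Bayesian persuasion problem [16]. They ask whether reporting intervals is optimal, show that it is for one customer, and note that it can fail for two. They then suggest that regularizing the customers' utilities might restore intervals.

In their model, the distribution of the wait does not depend on the reports. In a queue it does, since every customer who is persuaded to come delays the next one. The restaurant therefore chooses its prior along with its signals.

We answer their questions for a congested single-server queue with linear waiting costs. The service time may have any distribution with finite variance.

- **What replaces intervals?** In every optimal scheme, two signals that attract different numbers of customers have nested or non-overlapping ranges. When they are nested, the more attractive signal is on the outside (Theorem 5.3). With $N$ classes the optimum is essentially unique and has at most $2N$ intervals (Theorem 6.1).
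- **How much does persuasion gain?** With $N$ classes it divides the idle probability by at most $e^N$, and this is sharp (Theorem 6.3).
- **Does regularization restore intervals?** With smooth, strictly decreasing demand, no optimal signal pools an interval. Truthful reporting is the only monotonic scheme that can be optimal (Theorem 7.1).
- **Should the restaurant tell the truth?** If such demand is convex at long waits, as it is for entropy-regularized customers, then it should once the market is large enough. If service times also have an increasing failure rate, a single critical market size decides the question (Theorem 7.3).

### 1.1. An Illustrative Example

Suppose customers arrive at rate 1, service times are exponential with mean 1, and everyone tolerates an expected wait of $1/4$. If customers come exactly when the wait is at most $t$, the stationary wait is proportional to a measure with an atom of size 1 at zero, density 1 on $(0,t]$, and density $e^{t-w}$ above $t$. The idle probability is $1/(2+t)$.

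Truthful reporting gives $t=1/4$ and idle probability $4/9$. Reporting only whether the wait is at most 1 does better. The expected wait after a "yes" is exactly $1/4$, so customers come, and the idle probability falls to $1/3$.

Now suppose the restaurant collects data while reporting truthfully and uses it as a fixed prior. Waits in $(1/4,1]$ are rarer in that data, so it chooses some $t>1$. Once the queue adjusts, the expected wait after a "yes" exceeds $1/4$, and customers no longer want to follow the report.

## 2. Related Work

With a fixed prior and linear utilities, persuasion is well understood [11, 9, 17, 3]. Nested and laminar signals arise there with privately informed receivers [14, 5], and Mensch [20] gives conditions for monotonic signals. For one logit receiver, it is optimal to pool an interval and reveal everything else [10]. Theorem 7.1 shows that this last conclusion fails in a queue.

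The classical queueing literature compares a few fixed levels of information [15, 7]. Guo and Zipkin [13] compare three levels in an M/M/1 queue with heterogeneous customers, and find that the effect on throughput depends on the shape of the heterogeneity. We compare truthful reporting with all signalling schemes.

The closest work is by Lingenbrink and Iyer [19]. They write signalling in an M/M/1 queue as a linear program over steady states, an idea we use, and show that a threshold is optimal for identical customers. Later papers treat two types of users, one with no outside option [2], risk-conscious customers, for whom a "sandwich" structure appears [1], and the choice of queue discipline [6]. We know of no earlier structure theorem for an arbitrary distribution of patience.

Our prices are modelled on those of Dworczak and Martini [9]. The passage from a strictly convex weight on states to nested and pairwise signals follows Kolotilin, Corrao and Wolitzky [18]; see also [21]. In those papers the weight is part of the sender's given preferences. Here the restaurant counts all customers equally, and we prove that the queue itself produces a strictly convex weight.

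## 3. Our Model

The restaurant has one server and serves customers in order of arrival. Service times are independent copies of $S>0$, with $E[S]=1$ and $E[S^2]<\infty$. Put $\bar G(y)=\Pr[S>y]$ and $\bar s=\sup\{y:\bar G(y)>0\}$. Let $Y$ have density $\bar G$ on $[0,\infty)$, and call its law $K$. Then $E[Y]<\infty$.

The restaurant observes its unfinished work $w$, which is the wait of a new arrival. It commits to a possibly randomized map from $w$ to a public signal.

Potential customers arrive in a Poisson process of rate $\Lambda$. Each has an independent private cutoff $\theta$ and gets utility $\theta-w$ from coming. She sees only the current signal, comes iff her expected wait is at most $\theta$, and then stays until served. A signal with expected wait $m$ therefore attracts customers at rate
$$\lambda(m)=\Lambda\Pr[\theta\ge m],\qquad \lambda(\infty)=0.$$
We assume $\Pr[\theta=0]=0<\Pr[\theta>0]$. The *demand* $\lambda$ is then nonincreasing, upper semicontinuous, and continuous at 0.

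As in [16], we identify a signal with its posterior $\mu$. We write $m_\mu$ for its mean, call $\lambda(m_\mu)$ its *rate*, and put $\langle g,\mu\rangle=\int g\,d\mu$. We scale the steady state so that the empty restaurant has mass 1. An *outcome* is a finite measure $\tau$ on posteriors such that
$$\nu=\delta_0+\alpha*K,\qquad\text{where }\ \nu=\int\mu\,d\tau,\quad \alpha=\int\lambda(m_\mu)\,\mu\,d\tau. \tag{3.1}$$
Here $\nu$ is the scaled law of the wait, and $\alpha$ records the waits at which customers come. Equation (3.1) is the standard level-crossing equation (see [4]), which we take as the definition of a steady state. Every outcome is induced by a signalling scheme, namely the conditional law of $\mu$ given $w$.

Let $Z=|\tau|=|\nu|$ be the total mass. The idle probability is $1/Z$ and the throughput is $|\alpha|/Z=1-1/Z$. The restaurant chooses its preferred equilibrium, so it maximizes $Z$ over outcomes. Statements about the signals of an outcome hold after discarding a $\tau$-null set.

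An *interval scheme*, or monotonic scheme, is one in which any two distinct posteriors have supports lying weakly to the left and right of each other. Truthful reporting is an example.

We assume that the restaurant is *congested*, meaning that no outcome has throughput $\lambda(0)$. Otherwise revealing nothing is optimal. Congestion is automatic if $\lambda(0)\ge1$ or if $\lambda$ is strictly decreasing.

## 4. Relating Optimal Signals to Prices

A *price* is a bounded measurable function $P\ge1$ on $[0,\infty)$ such that, with $h(w)=E[P(w+Y)]$,
$$\langle P,\mu\rangle\ \ge\ 1+\lambda(m_\mu)\langle h,\mu\rangle\qquad\text{for every posterior }\mu. \tag{4.1}$$
A posterior is *tight* if equality holds. We can think of $h(w)$ as the value of a customer who comes at wait $w$. It is continuous because $Y$ has a density.

**Lemma 4.1.** *For every price and every outcome, $Z\le P(0)$. Equality holds iff the signals of the outcome are tight.*

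*Proof.* Integrating $P$ against (3.1) gives
$$P(0)=\int\big(\langle P,\mu\rangle-\lambda(m_\mu)\langle h,\mu\rangle\big)\,d\tau.$$
The integrand is at least 1 by (4.1). □

**Theorem 4.2.** *There exist an outcome and a convex, nonincreasing price with $Z=P(0)$.*

*Proof.* Let $m_1,m_2,\dots$ list the positive rationals and the positive discontinuity points of $\lambda$. An *$n$-plan* is a list of finite measures $\pi_0,\dots,\pi_n$ on $[0,\infty)$, with finite first moments, such that
$$\nu=\sum_{i\ge0}\pi_i\quad\text{and}\quad\alpha=\sum_{i\ge1}\lambda(m_i)\pi_i\quad\text{satisfy}\quad\nu=\delta_0+\alpha*K.$$
It is *obedient* if $\int(m_i-w)\,d\pi_i\ge0$ for every $i\ge1$.

*Step 1: uniform bounds.* Since $\alpha\le\lambda(0)\nu$ and $\bar G\le1$, Gronwall's inequality gives $\nu[0,w]\le e^{\lambda(0)w}$. Choose $M>0$ with $\lambda(M)\le1/2$, and let $\pi^-$ be the sum of the $\pi_i$ with $m_i\le M$.

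In an obedient plan, $\pi^-$ has mean at most $M$, so at least half its mass lies in $[0,2M]$. Hence $|\pi^-|\le C:=2e^{2\lambda(0)M}$. Using $\alpha\le\lambda(0)\pi^-+\nu/2$, we get
$$|\nu|\le1+\lambda(0)C+\tfrac12|\nu|,\qquad \int w\,d\nu\le\lambda(0)CM+\tfrac12\int w\,d\nu+|\nu|E[Y].$$
So mass and first moment are bounded uniformly in $n$. Let $Z_n$ be the supremum of $|\nu|$ over obedient $n$-plans. Then $Z_n$ increases to a finite limit $\bar Z$.

*Step 2: the price.* The $n$-plans form a convex set. The plan with $\pi_i=\delta_0/n$ for $i\ge1$ and $\pi_0=\alpha*K$ satisfies every obedience constraint strictly. By Lagrange duality, there are $\kappa_1,\dots,\kappa_n\ge0$ such that every $n$-plan satisfies
$$|\nu|+\sum_{i\ge1}\kappa_i\int(m_i-w)\,d\pi_i\le Z_n. \tag{4.2}$$
Define $Q_0=1$ and
$$Q_{k+1}(w)=\max\Big\{1,\ \max_{1\le i\le n}\big[1+\lambda(m_i)E[Q_k(w+Y)]+\kappa_i(m_i-w)\big]\Big\}.$$
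By induction, these functions are convex and nonincreasing in $w$, and nondecreasing in $k$.

We claim that $Q_k(0)\le Z_n$. Build a plan in generations, starting with $\delta_0$ as generation 0. In generation $j<k$, assign each wait to an index attaining the maximum that defines $Q_{k-j}$, where index 0 stands for the constant 1. Weight the generation by the chosen rates and convolve with $K$ to obtain generation $j+1$. Assign all of generation $k$ to index 0. The sum of the generations is an $n$-plan, and for it the left side of (4.2) telescopes to $Q_k(0)$. This proves the claim.

Let $P_n=\lim_kQ_k$, so that $1\le P_n\le Z_n$. If $i\le n$ and $m_\mu\le m_i$, the recursion gives
$$\langle P_n,\mu\rangle\ge1+\lambda(m_i)\,\langle E[P_n(\cdot+Y)],\mu\rangle.$$
By Helly's theorem, a subsequence of the $P_n$ converges pointwise to a convex, nonincreasing $P$ with $1\le P\le\bar Z$. The last inequality passes to the limit by bounded convergence. For finite $m$, our choice of list gives $\sup\{\lambda(m_i):m_i\ge m\}=\lambda(m)$. For $m_\mu=\infty$, (4.1) follows from $P\ge1$. Thus $P$ is a price.

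*Step 3: the outcome.* Take obedient $n$-plans whose masses tend to $\bar Z$. Label each nonzero $\pi_i$ by its actual mean $m$ and its rate $\ell$, where $\ell=\lambda(m_i)$ for $i\ge1$ and $\ell=0$ for $i=0$. This gives measures on triples $(w,m,\ell)$, supported on the closed set $\{0\le\ell\le\lambda(m)\}$.

By Step 1, both $w$ and $m$ have bounded first moments. A subsequence therefore converges weakly to a measure $\gamma$ of mass $\bar Z$. The balance equation passes to the limit, so
$$P(0)=\int\big(P(w)-\ell h(w)\big)\,d\gamma.$$
For continuous, compactly supported $g\ge0$, lower semicontinuity gives $\int wg(m,\ell)\,d\gamma\le\int mg(m,\ell)\,d\gamma$. So the conditional law $\mu$ of $w$ given $(m,\ell)$ has mean at most $m$, and $\lambda(m_\mu)\ge\ell$. By (4.1) and $h\ge1$,
$$\bar Z\ge P(0)\ge\bar Z+\int\big(\lambda(m_\mu)-\ell\big)\,d\gamma.$$
Hence $\ell=\lambda(m_\mu)$ almost everywhere. These conditional laws form an outcome of mass $\bar Z=P(0)$. □

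From now on, $P$ and $h$ refer to this price. An outcome is optimal iff its signals are tight. Note that $h$ is convex and nonincreasing, and $h\le P$.

**Lemma 4.3.** *The price $P$ is continuous. For each $m\in(0,\infty)$ there is $\kappa_m\ge0$ such that*
$$L_m(w):=1+\lambda(m)h(w)+\kappa_m(m-w)\le P(w)\qquad\text{for all }w\ge0.$$
*Equality holds on the support of every tight posterior with mean $m$.*

*Proof.* Put $g=P-1-\lambda(m)h$. Applying (4.1) to laws with mean $m$ and at most two support points gives $g(m)\ge0$ and
$$\sup_{w>m}\frac{g(w)}{m-w}\le\inf_{w<m}\frac{g(w)}{m-w}.$$
Let $\kappa_m$ be the left side, which is nonnegative because $g$ is bounded. Then $L_m\le P$. If $\mu$ is tight with mean $m$, then $\langle P-L_m,\mu\rangle=0$, so $P=L_m$ holds $\mu$-almost everywhere.

It remains to prove continuity, which by convexity can fail only at 0. An optimal outcome has a tight posterior $\mu$ with an atom at 0. There are three cases:

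- If $m_\mu=0$, then $P(0)=1+\lambda(0)h(0)=\lim_{w\downarrow0}(1+\lambda(w)h(w))\le P(0+)$.
- If $0<m_\mu<\infty$, then $P(0)=L_{m_\mu}(0)=L_{m_\mu}(0+)\le P(0+)$.
- If $m_\mu=\infty$, then $P(0)=1\le P(0+)$. □

## 5. Structure of Optimal Signalling Strategies

Define
$$p=\lim_{w\to\infty}P(w),\qquad \lambda_\infty=1-1/p,\qquad b=\inf\{w:P(w)=p\},$$
with $b=\infty$ if the set is empty. If $P$ were constant, (4.1) at $\delta_0$ would give $1-1/P(0)\ge\lambda(0)$, contradicting congestion. So $b>0$. By convexity, $P$ is strictly decreasing on $[0,b)$. When $b=\infty$, we read $[0,b]$ as $[0,\infty)$.

**Lemma 5.1.** *A tight posterior is either supported in $[b,\infty)$ with rate $\lambda_\infty$, or supported in $[0,b]$ with rate greater than $\lambda_\infty$. If $m>0$ and $\lambda(m)>\lambda_\infty$, then $\kappa_m>0$. In an optimal outcome, $\nu$ gives positive mass to every open subinterval of $(0,b)$, and to $(b,\infty)$ if $b<\infty$.*

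*Proof.* If $\kappa_m=0$, letting $w\to\infty$ in $L_m\le P$ gives $\lambda(m)\le\lambda_\infty$. This proves the second statement.

Let $\mu$ be tight with mean $m$. If it is supported in $[b,\infty)$, then $p=1+\lambda(m)p$, so its rate is $\lambda_\infty$. Otherwise $\langle P,\mu\rangle>p$, and $h\le P$ gives
$$\lambda(m)\ge1-1/\langle P,\mu\rangle>\lambda_\infty.$$
In that case either $\mu=\delta_0$, or $0<m<\infty$ and $\kappa_m>0$. If $\kappa_m>0$, then $P-L_m$ is strictly increasing on $[b,\infty)$, so $\mu$ has no support above $b$.

Finally, a tight posterior with mass in $[0,b)$ has positive rate. So the supports of $\alpha$ and $\nu$ agree on $[0,b)$. If $w$ is in the support of $\alpha$, then $\nu$ has positive density on $(w,w+\bar s)$ by (3.1). Iterating from the atom at 0 proves the last statement. □

The next lemma has no counterpart when the prior is fixed. It shows that curvature in the price spreads backward through the queue.

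**Lemma 5.2.** *The function $h$ is strictly convex on $[0,b]$.*

*Proof.* Since $h$ is an average of convex functions, it is affine on $[w_1,w_2]$ only if $P$ is affine on $[w_1+y,w_2+y]$ for almost every $y\in(0,\bar s)$. It therefore suffices to show that $P$ is strictly convex on $[0,b]$.

Suppose not, and let $[u,v]\subseteq[0,b]$ be a maximal interval on which $P$ is affine. The slope there is negative, so $v<\infty$, and $P$ is not affine on any neighborhood of $v$. Put $J=(\max\{u,v-\bar s\},v)$. For every $[w_1,w_2]\subset J$, the shifts $y\in(v-w_2,v-w_1)$ place $v$ inside the shifted interval. Thus $h$ is strictly convex on $J$.

By Lemma 5.1, some tight posterior with positive rate has a support point $w\in J$. Its mean $m$ is positive and finite. Then $L_m-P$ is strictly convex on $J$, is nonpositive, and vanishes at the interior point $w$. This is impossible. □

**Theorem 5.3.** *In an optimal outcome, suppose that signal $\mu$ has a higher rate than signal $\mu'$. Then no support point of $\mu$ lies strictly between two support points of $\mu'$.*

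*Proof.* Suppose $w_1<w<w_2$, where $w$ is in the support of $\mu$ and $w_1,w_2$ are in that of $\mu'$. The rate of $\mu$ exceeds $\lambda_\infty$, so $w\le b$ by Lemma 5.1. Then $w_1<b$, so $\mu'$ is also supported in $[0,b]$ and has positive rate.

The two means $m,m'$ are therefore positive and finite. The function $L_m-L_{m'}$ equals $(\lambda(m)-\lambda(m'))h$ plus an affine function, so it is strictly convex on $[0,b]$. By Lemma 4.3, it is nonpositive at $w_1$ and $w_2$ and nonnegative at $w$. This is a contradiction. □

## 6. Optimizing for N Classes of Customers

Suppose the cutoffs are $0<\theta_1<\dots<\theta_N$, and class $i$ arrives at rate $\Lambda_i>0$. Put $\lambda_i=\lambda(\theta_i)$ and $\lambda_{N+1}=0$. Merging signals with the same rate changes nobody's behavior, and it keeps an interval scheme an interval scheme. We may therefore use signals $1,\dots,N+1$, where signal $i$ has rate $\lambda_i$.

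**Theorem 6.1.** *After merging, the optimal outcome is unique. It divides $(0,\infty)$ into at most $2N$ intervals and sends one signal on each, so it randomizes only when the restaurant is empty. The least attractive signal used is sent exactly on the last interval. Every other signal $i$ that is used has mean exactly $\theta_i$.*

*Proof.* Let $I=\{i:\lambda_i>\lambda_\infty\}$. If $i\in I$ and $\mu$ has rate $\lambda_i$, then
$$\langle P,\mu\rangle-1-\lambda_i\langle h,\mu\rangle=\langle P-L_{\theta_i},\mu\rangle+\kappa_{\theta_i}(\theta_i-m_\mu).$$
Both terms on the right are nonnegative, and $\kappa_{\theta_i}>0$. So a tight $\mu$ has mean $\theta_i$ and is supported in $A_i=\{w\in[0,b]:P(w)=L_{\theta_i}(w)\}$.

Each $A_i$ is compact because $L_{\theta_i}(w)\to-\infty$. By Lemma 5.1 these sets cover $[0,b]$, so $b<\infty$. By Lemma 5.2 any two of them share at most two points. After the shared points are removed, each remaining interval of $(0,b)$ lies in a single $A_i$. Above $b$, the signal is the one with rate $\lambda_\infty$. Thus $P$ determines the signal at almost every positive wait.

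Join neighboring intervals with equal labels. By Theorem 5.3, the labels in $(0,b)$ contain no subsequence $i,j,i,j$ with $i\ne j$. A sequence on $N$ symbols with this property and no equal neighbors has length at most $2N-1$, by the Davenport–Schinzel bound. Adding $(b,\infty)$ gives at most $2N$ intervals.

It remains to determine the behavior at 0. With the rates at positive waits fixed, (3.1) is a linear Volterra equation. It shows that $\nu$ restricted to $(0,\infty)$ is $\alpha(\{0\})$ times a fixed measure. The optimal value of $Z$ fixes this multiple, and hence fixes $\nu$. The probability $q_i$ of signal $i\in I$ at wait 0 is then determined by the mean condition
$$q_i\theta_i=\int_{A_i\setminus\{0\}}(w-\theta_i)\,d\nu.$$
No other signal is sent at 0. □

Nesting is already needed with two classes.

**Lemma 6.2.** *For every service distribution, there are two classes of customers for which no interval scheme is optimal.*

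*Proof.* Suppose customers come at rate $\ell$ when $w\le t$, and never otherwise. For $w\le t$, we have $\nu[0,w]=U_\ell(w):=\sum_{k\ge0}\ell^kK^{*k}[0,w]$, and $Z=1+\ell U_\ell(t)$. Let $m(\ell,t)$ be the mean wait given $w\le t$. It lies in $(0,t)$ and is strictly increasing in $t$.

Pick any $\lambda_2,t_2>0$, and put $\theta_2=t_1=m(\lambda_2,t_2)$. Since $t_1<t_2$, there is $\lambda_1>\lambda_2$ with $\lambda_1U_{\lambda_1}(t_1)=\lambda_2U_{\lambda_2}(t_2)$. Put $\theta_1=m(\lambda_1,t_1)<\theta_2$. The instance is congested, because constant rate $\lambda_1$ gives either no steady state or a mean wait above $\theta_1$.

The threshold rules $(\lambda_1,t_1)$ and $(\lambda_2,t_2)$ are distinct outcomes with the same $Z$. By uniqueness, neither is optimal.

Suppose an interval scheme were optimal, and let $i$ be its leftmost signal. By Theorem 6.1 this signal has mean $\theta_i$, so it is sent exactly on $[0,t_i]$. Since $t_i\ge\theta_2$, nobody comes on any later signal. The scheme is then one of the two threshold rules, a contradiction. □

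We next compare persuasion with truthful reporting, whose mass we denote by $Z^*$. Section 7 verifies that $Z^*$ is finite.

**Theorem 6.3.** *With $N$ classes, every outcome satisfies $Z\le e^NZ^*$. The constant $e^N$ cannot be reduced, even for exponential service times.*

*Proof.* Let $\beta_i\le\nu$ be the part of $\nu$ on which class $i$ comes, and put $x_i=|\beta_i|$. Then $\beta_i$ has mean at most $\theta_i$, and $Z=1+\sum_i\Lambda_ix_i$. Define the concave function $\phi(u)=\sum_i\Lambda_i\min\{u,x_i\}$. Let $V$ be the nondecreasing solution of
$$V(w)=1+\int_0^w\phi(V(w-y))\,\bar G(y)\,dy, \tag{6.1}$$
obtained by iteration, and set $V=0$ on negative numbers.

Since $\phi$ is nondecreasing and Lipschitz, Gronwall's inequality shows that $V$ lies above subsolutions of (6.1) and below supersolutions. The function $\nu[0,w]$ is a subsolution, because $\alpha[0,w]\le\phi(\nu[0,w])$. Hence $\beta_i[0,w]\le V(w)$.

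*Step 1: $V$ is log-concave on $[0,\infty)$.* Put $g=\log V$ and $q(w,s)=V(w-s)/V(w)$. Equation (6.1) says $V(w)=1+E\int_{w-S}^w\phi(V(x))\,dx$. So, almost everywhere,
$$g'(w)=E\int_{q(w,S)}^1\phi'(uV(w))\,du.$$
Fix $\delta>0$. Let $D(w)=g(w+\delta)-g(w)$ and $\rho(w)=D(w)-\min_{[0,w]}D$. For every $s\ge0$,
$$q(w+\delta,s)\ge e^{-\rho(w)}q(w,s)\ge q(w,s)-\rho(w).$$
As $\phi'$ is nonincreasing with values in $[0,\lambda(0)]$, it follows that $D'\le\lambda(0)\rho$. On a maximal interval where $\rho>0$, we have $\rho'=D'$, and $\rho$ starts from 0. Gronwall's inequality rules out such an interval. So $D$ is nonincreasing for every $\delta$, and $g$ is concave.

*Step 2: $x_i\le eV(\theta_i)$.* This is a one-dimensional version of Grünbaum's inequality [12]. By Step 1, there is $c\ge0$ with $V(w)\le V(\theta_i)e^{c(w-\theta_i)}$ for all $w$. If $W(u)$ is the quantile of $\beta_i$ at cumulative mass $u$, then
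$$c\,(W(u)-\theta_i)\ge\log\big(u/V(\theta_i)\big).$$
Averaging over $u\in(0,x_i)$ gives $0\ge\log(x_i/V(\theta_i))-1$.

*Step 3: induction over classes.* Let $U^*$ be the distribution function of the truthful $\nu$, and put $x_i^*=U^*(\theta_i)$. Then $U^*$ solves (6.1) with each $x_j$ replaced by $x_j^*$.

Suppose $x_j\le e^jx_j^*$ for all $j<i$. On $[0,\theta_i]$ we have $U^*\le x_j^*$ for all $j\ge i$, so there
$$\phi(e^{i-1}U^*)\le e^{i-1}\sum_j\Lambda_j\min\{U^*,x_j^*\}.$$
Thus $e^{i-1}U^*$ is a supersolution on $[0,\theta_i]$, and $x_i\le eV(\theta_i)\le e^ix_i^*$. Summing over classes gives $Z\le e^NZ^*$.

*Step 4: sharpness.* Take exponential service, $\theta_i=i$, and $\lambda_i=1+d_i$ with $d_i=R^{N+1-i}$. Fix $\varepsilon\in(0,1)$ and let $R\to\infty$. Put $t_0=0$ and $t_i=i+(1-\varepsilon)/d_i$. Send signal $i$ on $(t_{i-1},t_i]$, signal 1 at zero, and signal $N+1$ above $t_N$.

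By (3.1), the density $f$ of $\nu$ starts at $\lambda_1$ and satisfies $f'=d_if$ on the $i$th interval. The mean of that interval is $t_i-1/d_i+o(1/d_i)$, which lies in $(i-1,i)$ for large $R$. The atom at zero only lowers the first mean. So this is an outcome.

The mass above $t_N$ is $f(t_N)$, and the remaining mass is $o(f(t_N))$. The same description of $\nu$ holds for truthful reporting, with $t_i=i$. Writing $d_{N+1}=0$, we obtain
$$\log\frac Z{Z^*}=\sum_{i=1}^N(d_i-d_{i+1})\frac{1-\varepsilon}{d_i}+o(1)\longrightarrow N(1-\varepsilon).\qquad\square$$

## 7. Regularization and Monotonic Signal Structure

Compton and Wang suggest letting each customer choose a probability of coming, with a concave regularizer added to her utility. If the regularizer is $\sigma>0$ times the entropy, $N$ classes have the logit demand
$$\lambda(m)=\sum_{i=1}^N\frac{\Lambda_i}{1+e^{(m-\theta_i)/\sigma}}. \tag{7.1}$$
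This is our model with logistic noise added to the cutoffs. More generally, call demand *smooth* if it is twice continuously differentiable with $\lambda'<0$ on $[0,\infty)$.

**Theorem 7.1.** *If demand is smooth, every signal of an optimal outcome has at most two support points. An interval scheme can be optimal only if it is truthful.*

*Proof.* We first show that $b=\infty$. Otherwise Lemma 5.1 gives a tight posterior with mean $m>b$ and rate $\lambda_\infty$. But (4.1) at $\delta_b$ gives $\lambda(b)\le\lambda_\infty$, contradicting strict decrease.

Let $\mu$ be tight and not a point mass. Its mean $m$ is positive and finite, and $\kappa_m>0$. The set $A=\{P=L_m\}$ contains the support of $\mu$, so it has points on both sides of $m$.

Take a finitely supported law $\eta$ on $A$ with mean $m$, and a point $w\in A$. Apply (4.1) to $\eta_\varepsilon=(1-\varepsilon)\eta+\varepsilon\delta_w$. Since $P=L_m$ on $A$,
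$$\big[\lambda(m)-\lambda(m+\varepsilon(w-m))\big]\langle h,\eta_\varepsilon\rangle\ge\kappa_m\varepsilon(w-m).$$
Divide by $\varepsilon$ and let $\varepsilon\downarrow0$. Using a point $w$ on each side of $m$, we get
$$-\lambda'(m)\langle h,\eta\rangle=\kappa_m.$$
So $\langle h,\eta\rangle$ is the same for all such $\eta$.

If $A$ had three points, we could choose three with $m$ strictly between the outer two. Spreading mass from the middle point to the outer two, with the mean held at $m$, would strictly increase $\langle h,\eta\rangle$ by Lemma 5.2. Hence $|A|=2$.

Finally, $\nu$ has positive mass between any two waits. In an interval scheme, no signal could carry the mass between the two points of a two-point posterior. So all of its posteriors are point masses. □

It remains to decide when truthful reporting is optimal. For any demand, let $Y_1,Y_2,\dots$ be independent copies of $Y$, and define
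$$P^*(w)=\sum_{k\ge0}E\prod_{j=0}^{k-1}\lambda(w+Y_1+\dots+Y_j),\qquad h^*(w)=E[P^*(w+Y)].$$
Iterating $P\ge1+\lambda h$ shows that $P^*\le P$. Both $P^*$ and $h^*$ are nonincreasing, and $P^*=1+\lambda h^*$. Expanding (3.1) in generations shows that truthful reporting is an outcome with $Z^*=P^*(0)$.

**Lemma 7.2.** *If demand is smooth, truthful reporting is optimal if and only if*
$$\big(\lambda(w)-\lambda(m)\big)h^*(w)\ge\lambda'(m)h^*(m)(w-m)\qquad\text{for all }w\ge0,\ m>0. \tag{7.2}$$
*A sufficient condition is*
$$\frac{\lambda''(w)}{\lambda'(w)}\le\lambda(w)-E[\lambda(w+S)]\qquad\text{for all }w\ge0. \tag{7.3}$$

*Proof.* Integrating (7.2) against a posterior with mean $m$ gives (4.1) for $P^*$. The cases $m=0$ and $m=\infty$ are immediate. So (7.2) makes $P^*$ a price, and truthful reporting is optimal by Lemma 4.1.

Conversely, suppose truthful reporting is optimal. Then $\delta_w$ is tight for a dense set of $w$, so $P=1+\lambda h$ everywhere by continuity. After $k$ iterations of this identity, the remainder is at most $P(0)$ times the $k$th term of the convergent series for $P^*$. Hence $P=P^*$. Now
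$$P(w)-L_m(w)=\big(\lambda(w)-\lambda(m)\big)h^*(w)+\kappa_m(w-m)$$
is nonnegative and vanishes at $w=m$. Differentiating there gives $\kappa_m=-\lambda'(m)h^*(m)$, which yields (7.2).

For the last claim, $h^*(w)=E\int_w^{w+S}P^*(x)\,dx$ implies
$$-(h^*)'(w)=\lambda(w)h^*(w)-E[\lambda(w+S)h^*(w+S)]\ge h^*(w)\big(\lambda(w)-E[\lambda(w+S)]\big).$$
Under (7.3), $\log(-\lambda'h^*)$ is therefore nonincreasing, so $\lambda'h^*$ is nondecreasing. For $w$ on either side of $m$,
$$\int_m^w\lambda'(x)h^*(w)\,dx\ge\int_m^w\lambda'(x)h^*(x)\,dx\ge\lambda'(m)h^*(m)(w-m).$$
This is (7.2). □

With a fixed prior of full support, truthful reporting is optimal exactly when demand is convex, which is (7.3) with zero on the right. In the queue, the right side is the drop in demand caused by one more customer's work. That drop grows with the market.

**Theorem 7.3.** *Let $\lambda=\Lambda\bar F$ be smooth, with $\bar F$ fixed and convex on some half-line $[w_0,\infty)$.*

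*(a) Truthful reporting is optimal for all sufficiently large $\Lambda$.*

*(b) If $\bar F$ is not convex on $[0,\infty)$, then for all sufficiently small $\Lambda$ no interval scheme is optimal.*

*(c) Suppose service times have an increasing failure rate, meaning that $\bar G$ is log-concave. Then there is a finite $\Lambda^*\ge0$ such that truthful reporting is optimal for $\Lambda>\Lambda^*$, and no interval scheme is optimal for $\Lambda<\Lambda^*$.*

*Proof.* (a) The left side of (7.3) does not depend on $\Lambda$. It is bounded on $[0,w_0]$ and nonpositive beyond $w_0$. The right side is $\Lambda$ times a positive continuous function. So (7.3) holds for large $\Lambda$.

(b) For $\Lambda<1$ we have $1\le h^*\le1/(1-\Lambda)$. Choose $w\ge0$ and $m>0$ with $\bar F(w)-\bar F(m)<\bar F'(m)(w-m)$. Then (7.2) fails at this pair for small $\Lambda$, and Theorem 7.1 applies.

(c) After division by $\Lambda$, each inequality in (7.2) with $w\ne m$ is an upper bound on a ratio $h^*(w_2)/h^*(w_1)$ with $w_1<w_2$. The bound does not depend on $\Lambda$. By (a) and Theorem 7.1, it suffices to show that these ratios are nonincreasing in $\Lambda$.

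Write $h^*=\sum_k\Lambda^ka_k$, where $a_0=1$ and $a_{k+1}(w)=E[\bar F(w+Y)a_k(w+Y)]$. We claim that $a_{k+1}/a_k$ is nonincreasing in $w$. This is clear for $k=0$. For $k\ge1$, the ratio is the average of $a_k(x)/a_{k-1}(x)$ under the density proportional to
$$\mathbf 1[x\ge w]\,\bar G(x-w)\,\bar F(x)\,a_{k-1}(x).$$
Since $\bar G$ is log-concave, this law increases with $w$ in the likelihood ratio order. The claim follows by induction.

Equivalently, $a_k(w_2)/a_k(w_1)$ is nonincreasing in $k$. The ratio $h^*(w_2)/h^*(w_1)$ is the average of these numbers with weights proportional to $\Lambda^ka_k(w_1)$. Raising $\Lambda$ shifts the weights toward larger $k$ in the likelihood ratio order, so the average cannot increase. □

Logit demand (7.1) with positive cutoffs is strictly concave near zero and convex beyond the largest cutoff. Parts (a) and (b) therefore apply to every such population when all the rates $\Lambda_i$ are scaled together. With exponential, Erlang or deterministic service, part (c) gives $0<\Lambda^*<\infty$.

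## 8. Conclusion and Applications

Compton and Wang observed one restaurant that appeared to reuse a few ranges and another that appeared to report true waits. They read the first as following the optimal strategy. Theorem 7.3 shows that the second behavior can be exactly optimal too. With logit customers, a sufficiently popular restaurant cannot gain from any form of concealment.

They also proposed that overlapping reported ranges are evidence against optimality. Theorem 5.3 gives the form of this test that holds in a queue. Suppose each report is the smallest interval containing the waits at which it is sent. Then two optimal reports with different rates cannot partially overlap. One may contain the other, but only if the wider one attracts more customers.

Our results assume one server, linear waiting costs, and customers who see only the current report. We have not treated several servers or customers who follow the reports over time. Below the critical market size, we know that optimal signals are nested and pool at most two waits, but we do not have a formula for which waits are paired.
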